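# A Short Proof of Existence and Uniqueness for the Linear Learning Model

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A stochastic theory of learning is ordinarily given as a rule for passing from one trial to the next ([3], [9]). Its predictions, however, are statements about a probability measure on infinite sequences of trials, and it must be shown that the rule determines such a measure. For the linear model this is the fundamental theorem of Estes and Suppes ([6], Theorem 4.2). Suppose we are given a learning parameter, initial probabilities for finitely many responses, and the probabilities of reinforcement conditional on what has gone before. Then exactly one measure agrees with these data and satisfies the learning axioms. For the proof, which they describe as lengthy, Estes and Suppes refer to a technical report [5] that we have not seen.

The theorem can be deduced quickly from the extension theorems of Kolmogorov [8] or Ionescu Tulcea [7], or from the existence of Lebesgue measure. But its difficulty is countable additivity, and these deductions leave that difficulty inside the result quoted. The most direct earlier treatment known to us is that of Badger [1], who obtains Kolmogorov's theorem from Carathéodory's covering formula [4] and compactness, without first defining a measure on a field.

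The purpose of this paper is to give a proof that quotes no theorem of measure theory or topology. We also begin with the covering formula. The simplification comes from a single identity, equation (4.4), which says that the cost of a cover divides among the possible results of a trial just as probability does. This identity shows both that finite histories receive the right probabilities and that they are measurable. No finitely additive extension, compactness argument, or monotone class argument is needed.

The individual devices are classical, and we credit them after the proof. What we claim is a shorter complete argument, each proof being counted together with the existence theorems it invokes.

Sections 2 and 3 fix the notation and axioms. Section 4 contains the proof and the comparison with earlier methods. Section 5 shows by an example how the hypothesis on reinforcement must be read for uniqueness to hold.

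## 2. Primitive and Defined Notions

On each trial the subject makes one of the responses $A_1,\dots,A_r$, and there follows one of the reinforcing events $E_0,E_1,\dots,E_r$. For $k\ge1$ the event $E_k$ reinforces $A_k$, while $E_0$ reinforces nothing. The *sample space* $X$ consists of all infinite sequences of pairs $(i,k)$ with $1\le i\le r$ and $0\le k\le r$. We write $A_{i,n}$ and $E_{k,n}$ for the sets of sequences having, respectively, response $A_i$ and event $E_k$ on trial $n$.

(In [6] a trial has at first a third coordinate, the observed outcome. It is assumed to correspond one-to-one with the reinforcing event, with probability one, and is then suppressed. We suppress it too.)

For $x\in X$, let $x_n$ be the set of sequences that agree with $x$ on the first $n$ trials. We call this set a *history of length* $n$. The only history of length 0 is $X$. A history $v$ of length $n-1$ is the disjoint union of its *successors*

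$$v(i,k)=v\cap A_{i,n}\cap E_{k,n}.$$

A sum over $v'$ will always run over the successors of $v$. Any two histories are nested or disjoint, so their intersection is a history or is empty.

A *Borel field* is a nonempty family of subsets of $X$ closed under complements and countable unions. Let $\mathcal B(X)$ be the smallest one containing all histories. It is also the smallest containing all cylinder sets, since these are finite unions of histories. A *probability measure* is a nonnegative, countably additive function $P$ on $\mathcal B(X)$ with $P(X)=1$.

The experimenter may let reinforcement depend in any way on the earlier trials and the current response.

**DEFINITION 2.1.** An *experimenter's partition* $H(n)$ is a partition of $X$ each of whose elements is a union of sets $v\cap A_{i,n}$, with $v$ a history of length $n-1$. A *schedule* consists of such a partition for every $n\ge1$, together with numbers $\pi_{\eta k,n}\ge0$ satisfying $\sum_{k=0}^r\pi_{\eta k,n}=1$ for every $\eta\in H(n)$.

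For $v$ of length $n-1$ we put $\pi_k(v,i)=\pi_{\eta k,n}$, where $\eta$ is the element of $H(n)$ containing $v\cap A_{i,n}$.

## 3. Axioms

The learning axioms are those of [6], Definition 3.1.

**DEFINITION 3.1.** Let $P$ be a probability measure and let $0<\theta\le1$. Then $\langle X,P,\theta,r\rangle$ is a *linear model for simple learning* if the following hold for all $n\ge1$, all $1\le i\le r$, and all $x$ with $P(x_n)>0$.

*Axiom 1.* If $x\in E_{i,n}$, then $P(A_{i,n+1}\mid x_n)=(1-\theta)P(A_{i,n}\mid x_{n-1})+\theta$.

*Axiom 2.* If $x\in E_{k,n}$ with $k\ne i$ and $k\neq0$, then $P(A_{i,n+1}\mid x_n)=(1-\theta)P(A_{i,n}\mid x_{n-1})$.

*Axiom 3.* If $x\in E_{0,n}$, then $P(A_{i,n+1}\mid x_n)=P(A_{i,n}\mid x_{n-1})$.

These axioms describe the subject. The next definition describes the experimenter.

**DEFINITION 3.2.** A probability measure $P$ *follows* a schedule if

$$P(E_{k,n}\mid v\cap A_{i,n})=\pi_k(v,i)\tag{3.1}$$

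for all $n,i,k$ and all histories $v$ of length $n-1$ with $P(v\cap A_{i,n})>0$.

Averaging (3.1) over the sets $v\cap A_{i,n}$ that make up $\eta$ gives

$$P(E_{k,n}\mid\eta)=\pi_{\eta k,n}\qquad\text{for }\eta\in H(n)\text{ with }P(\eta)>0.\tag{3.2}$$

Condition (3.1) says in addition that the past affects reinforcement only through the partition. Estes and Suppes state their theorem informally, and write out a condition of this kind for contingent schedules in their equation (5.3). We prove existence with both (3.1) and (3.2). Section 5 shows that uniqueness would be false under (3.2) alone.

## 4. General Theorems

The first theorem says that if a unit mass is divided among the results of the first trial, each part is divided among the results of the second, and so on, then a probability measure is determined.

**THEOREM 4.1.** *Let $m$ be a nonnegative function on histories such that*

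$$m(X)=1,\qquad m(v)=\sum_{v'}m(v')\quad\text{for every history }v.\tag{4.1}$$

*Then exactly one probability measure on $\mathcal B(X)$ agrees with $m$ on all histories.*

PROOF. Put $m(\emptyset)=0$. A *cover* of a set $T\subseteq X$ is a sequence $w_1,w_2,\dots$ of sets, each a history or empty, whose union contains $T$. Its *cost* is $\sum_j m(w_j)$. For every $T\subseteq X$ define

$$P(T)=\text{the infimum of the costs of the covers of }T.\tag{4.2}$$

Clearly $0\le P\le1$, $P(\emptyset)=0$, and $P(v)\le m(v)$ for every history $v$. Moreover,

$$P(T)\le\sum_jP(T_j)\qquad\text{whenever }T\subseteq\bigcup_jT_j,\tag{4.3}$$

as we see by pooling covers of the $T_j$ with costs below $P(T_j)+\varepsilon2^{-j}$. In particular, $P$ is monotone.

Given a cover $w_1,w_2,\dots$ of $T$ and a history $v$, the sets $v\cap w_j$ cover $T\cap v$ at the cost

$$c(v)=\sum_j m(v\cap w_j).$$

Thus $c(X)$ is the cost of the whole cover. The identity on which the proof rests is

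$$c(v)=\sum_{v'}c(v').\tag{4.4}$$

It holds term by term, that is, $m(v\cap w_j)=\sum_{v'}m(v'\cap w_j)$. If $w_j$ contains $v$, this is (4.1). If $w_j$ is disjoint from $v$, both sides are 0. Otherwise $w_j$ lies in exactly one successor of $v$, and both sides are $m(w_j)$. Iterating (4.4), we obtain for every $n$

$$c(X)=\sum_{u\text{ of length }n}c(u).\tag{4.5}$$

(i) *$P$ agrees with $m$ on histories.* Suppose a history $v$ had a cover of cost less than $m(v)$. Then $c(v)<m(v)$ by (4.5). By (4.1) and (4.4), every history on which $c<m$ has a successor on which $c<m$. Choosing such successors one after another, we obtain a sequence $x\in v$ with $c(x_n)<m(x_n)$ for all large $n$. But $x$ belongs to some $w_j$. For large $n$ we then have $x_n\subseteq w_j$, so $c(x_n)\ge m(x_n)$, a contradiction. Hence $P(v)=m(v)$, and in particular $P(X)=1$.

(ii) *Every history splits,* where a set $B$ is said to *split* if

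$$P(T)\ge P(T\cap B)+P(T\setminus B)\qquad\text{for all }T\subseteq X.$$

Indeed, let $v$ have length $n$. For any cover of $T$, (4.5) and (4.3) give

$$c(X)\ge\sum_{u\text{ of length }n}P(T\cap u)\ge P(T\cap v)+P(T\setminus v),$$

and we take the infimum over covers.

(iii) *$P$ is countably additive on $\mathcal B(X)$.* The complement of a set that splits also splits. Let $B_1,B_2,\dots$ split, let $B$ be their union, and put $D_j=B_j\setminus(B_1\cup\dots\cup B_{j-1})$. Split any set $T$ by $B_1$, split the remainder $T\setminus B_1$ by $B_2$, and so on. The piece removed at step $j$ is $T\cap D_j$, and every remainder contains $T\setminus B$. Hence $P(T)\ge\sum_{j\le N}P(T\cap D_j)+P(T\setminus B)$ for every $N$. Letting $N\to\infty$ and using (4.3), we get

$$P(T)\ge\sum_{j=1}^\infty P(T\cap D_j)+P(T\setminus B)\ge P(T\cap B)+P(T\setminus B).\tag{4.6}$$

Thus $B$ splits. The sets that split therefore form a Borel field, which by (ii) contains $\mathcal B(X)$. When the $B_j$ are disjoint, (4.6) with $T=B$ gives $P(B)=\sum_jP(B_j)$.

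(iv) *$P$ is unique.* Let $Q$ be a probability measure agreeing with $m$ on histories. For every cover of a set $B\in\mathcal B(X)$ we have $Q(B)\le\sum_jQ(w_j)=\sum_jm(w_j)$. Hence $Q(B)\le P(B)$. The same inequality for $X\setminus B$ gives $Q(B)\ge P(B)$. Q.E.D.

We now come to the theorem of Estes and Suppes. All that remains is to see that the axioms and the schedule prescribe a division of mass of the kind just considered. Any of the given probabilities may be zero.

**THEOREM 4.2.** *Let $X$ be the sample space for $r$ responses, let $0<\theta\le1$, let $p_{1,1},\dots,p_{r,1}$ be nonnegative numbers with sum 1, and let any schedule be given. Then there is exactly one probability measure $P$ on $\mathcal B(X)$ such that*

(a) *$\langle X,P,\theta,r\rangle$ is a linear model for simple learning;*

(b) *$P(A_{i,1})=p_{i,1}$ for every $i$;*

(c) *$P$ follows the schedule, in the sense of Definition 3.2.*

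PROOF. Define numbers $q_i(v)$ by $q_i(X)=p_{i,1}$ and

$$q_i\big(v(j,k)\big)=\begin{cases}(1-\theta)q_i(v)+\theta\,\delta_{ik}&\text{if }k\ge1,\\ q_i(v)&\text{if }k=0,\end{cases}\tag{4.7}$$

where $\delta_{ik}$ is 1 if $i=k$ and 0 otherwise. By induction, the $q_i(v)$ are nonnegative and $\sum_iq_i(v)=1$. Next define

$$m(X)=1,\qquad m\big(v(i,k)\big)=m(v)\,q_i(v)\,\pi_k(v,i).\tag{4.8}$$

Summing over $k$ and then over $i$ gives (4.1). By Theorem 4.1, it suffices to show that a probability measure $P$ satisfies (a)–(c) if and only if it agrees with $m$ on histories. In what follows $v$ has length $n-1$.

Conditions (a) and (b) together are equivalent to

$$P(A_{i,n}\mid v)=q_i(v)\qquad\text{whenever }P(v)>0.\tag{4.9}$$

For $v=X$ this is (b). If a successor of $v$ has positive probability, then so does $v$, and the axioms carry (4.9) from $v$ to that successor, since they are the recursion (4.7). Conversely, substituting (4.9) into (4.7) yields the axioms.

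Clearing denominators in (4.9) and (3.1), we find that (a)–(c) are equivalent to the equations

$$P(v\cap A_{i,n})=P(v)\,q_i(v),\qquad P\big(v(i,k)\big)=P(v\cap A_{i,n})\,\pi_k(v,i)\tag{4.10}$$

for all $v,i,k$. No exceptions are needed, because each equation reads $0=0$ when its conditioning event has probability zero.

If (4.10) holds, then $P$ obeys the recursion (4.8), and so agrees with $m$. Conversely, if $P$ agrees with $m$, then summing (4.8) over $k$ gives the first equation of (4.10), and (4.8) itself then gives the second. Q.E.D.

The sources of the argument are as follows. Formula (4.2) and the splitting condition are due to Carathéodory [4], and step (iii) is a compressed form of his argument. The use of (4.2) without a preliminary measure on a field, and the uniqueness argument (iv), are found in Badger ([1], Proposition 2.2 and Lemma 2.6). Outer measures induced by weights on finite strings are also familiar in algorithmic randomness (see [10], Section 2.2). The choice of one successor after another in (i) is the device of Ville's theory of fair games [11] and of Ionescu Tulcea's proof [7]. The product (4.8) is the usual one.

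What is saved can be seen by comparison with three earlier methods.

1. *Extension from the field of cylinder sets* ([7], [8]; [2], Sections 2–3). One defines a function on this field, shows that it is well defined and finitely additive, and proves continuity at the empty set. Only then does one invoke the extension theorem, whose usual proof contains counterparts of (4.2), (4.3), and steps (i)–(iv). Applying the choice of successors directly to a cover removes the first stage.

2. *Repeated subdivision of the unit interval* (as in [2], Section 8). This presupposes Lebesgue measure, whose usual construction needs counterparts of (4.2), (4.3), and (i)–(iii), including the Heine–Borel theorem. The subdivision, the measurability of the resulting map into $X$, and a uniqueness theorem must then be added.

3. *Direct use of the covering formula* [1]. Badger reduces the counterpart of (i) to finite subadditivity and approximation by open and compact sets. He obtains (ii) from a separate criterion and quotes Carathéodory's theorem for (iii). Here (i) and (ii) both come from (4.4), and a countable cover is never reduced to a finite one.

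Since compactness plays no part, the proof above holds without change for denumerably many responses.

## 5. The Noncontingent Case

A simple schedule illustrates two points made earlier. Take $r=2$, with any $\theta$ and any initial probabilities. For every $n$ let $H(n)=\{X\}$, and assign to $E_0,E_1,E_2$ the probabilities $0,\tfrac12,\tfrac12$. Let $P$ be the measure given by Theorem 4.2. By (3.1), the reinforcing events behave under $P$ as independent tosses of a fair coin.

First, the random number whose $n$th binary digit is 1 on $E_{1,n}$ and 0 elsewhere is uniformly distributed on $[0,1]$. This one case of the theorem thus yields Lebesgue measure. A proof that quotes the existence of Lebesgue measure therefore starts from an already solved instance of the problem.

Second, (3.1) cannot be weakened to (3.2). Consider another schedule that agrees with the first on trial 1 and thereafter repeats the first reinforcing event with probability one. Its partition for $n\ge2$ is $\{E_{0,1},E_{1,1},E_{2,1}\}$. Theorem 4.2 supplies a linear model $P'$ that follows this schedule, with the same $\theta$ and initial probabilities. For every $n$,

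$$P(E_{k,n})=P'(E_{k,n})=\tfrac12\qquad(k=1,2),$$

so both measures satisfy (3.2) for the first schedule. Yet

$$P(E_{1,1}\cap E_{1,2})=\tfrac14,\qquad P'(E_{1,1}\cap E_{1,2})=\tfrac12.$$

For uniqueness, then, the numbers $\pi_{\eta k,n}$ must be understood as in Definition 3.2, as probabilities of reinforcement given the whole past and the current response.
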